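# Evaluation Points in Optimized Auxiliary Particle Filters: worst-case limits of fitting mixture weights in one or several rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimized auxiliary particle filter (OAPF) of Branchini and Elvira chooses the weights of a $K$-component mixture proposal from one round of $E$ evaluations of its target. We ask how close such a step can come to the best mixture when the likelihood is available only through evaluations. Suppose that some mixture of the given kernels has relative weight variance at most $v\le 1/K$. For $E=K$ above an absolute constant, every one-round method has worst-case variance of order at least $\sqrt v$, whatever its points and its loss function. We then allow $r$ rounds of $E$ points, each round chosen after seeing the earlier ones. For overlapping kernels, $E\ge K^3$ and $K\gtrsim r\log E$, the best possible guarantee is
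$$Kv+\big(K^3v/E^2\big)^{1-2^{-r}},$$
up to factors polynomial in $r$ and $\log E$. No finite budget removes the first term. For arbitrary kernels and known $v$, it is attained with $r=O(\log\log(1/v))$ rounds of $O(K\log(2rK))$ points. The results concern a single filtering step and count target evaluations, not arithmetic.

## 1 Introduction

Particle filters (PFs) approximate the filtering distributions of a state-space model by weighted samples, and their accuracy depends on the variance of the importance weights. The auxiliary PF (Pitt and Shephard, 1999) tries to lower this variance by using the new observation to decide which particles to propagate. This amounts to choosing the weights of a mixture of transition kernels (Klaas et al., 2005; Elvira et al., 2019).

Branchini and Elvira (2021) turned that choice into a regression problem. Their OAPF evaluates the target at $E$ *evaluation points* and fits $K$ mixture weights by non-negative least squares (NNLS). Since it needs only values of the likelihood, it applies to very general models. They start from $E=K$ and leave the number and selection of the points for further work.

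In this paper we study how much any such selection can achieve. For least squares with a fixed weight function, one round of about $K$ well-chosen points gives a near-best fit. We show that this fails for the weight variance. The variance is most sensitive to errors where the target is small, and those places are known only after the target has been evaluated.

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses earlier work, Section 5 constructs the hard models, and Section 6 concludes. The longer proofs are in the supplementary material.

**Contributions.** Throughout, some mixture of the $K$ kernels is assumed to have relative weight variance at most $v\le1/K$.

(1) We prove that no finite evaluation budget guarantees a mixture with variance below a constant times $Kv$.

(2) We prove a lower bound proportional to $(v/E^2)^{1-2^{-r}}$ for $r$ rounds, when $E\ge K\gtrsim r\log(2rE/K)$. In the OAPF setting $r=1$, $E=K$, it is a constant times $\sqrt v$.

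(3) We give a method based on convex optimization that matches these bounds for overlapping kernels and $E\ge K^3$, up to factors polynomial in $r$ and $\log E$.

(4) We deduce the value of adaptivity. For $K=\lceil\ln^2(1/v)\rceil$, variance $O(Kv)$ requires $v^{-1/2+o(1)}$ points in one round, $v^{-1/6+o(1)}$ in two rounds and $v^{-1/14+o(1)}$ in three. With about $\log_2\log(1/v)$ rounds, polylogarithmically many points suffice.

## 2 Background

### 2.1 Particle Filtering with Mixture Proposals

Consider a model with transition density $f$ and observation density $g$. Given particles $x_{t-1}^{(i)}$ with normalized weights $w^{(i)}$, the OAPF has the unnormalized target
$$\widetilde\pi(x)=g(y_t\mid x)\sum_{i=1}^M w^{(i)}f(x\mid x^{(i)}_{t-1}).\tag{1}$$
Write $Z=\int\widetilde\pi$ and $\pi=\widetilde\pi/Z$. The filter draws $M$ particles from a mixture $\psi_\lambda=\sum_{k=1}^K\lambda_kq_k$ of known densities and weights them by $\widetilde\pi/\psi_\lambda$. The relative variance of a weight under a proposal $\psi$ is
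$$V(\psi)=\int\frac{(\pi-\psi)^2}{\psi},$$
with the conventions $0/0=0$ and $1/0=\infty$. Given the past and the proposal, the estimate of $Z$ has relative variance $V(\psi)/M$. We write $V^\star$ for the minimum of $V(\psi_\lambda)$ over the probability simplex.

For a probability density $\psi$ we have $\int(\pi-c\psi)^2/\psi=V(\psi)+(1-c)^2$. Hence, for $\psi\ge0$ of mass $S>0$ and any $\zeta>0$,
$$V(\psi/S)\le\frac{S}{\zeta^2}\int\frac{(\zeta\pi-\psi)^2}{\psi}.\tag{2}$$

We measure the overlap of the kernels by
$$\Gamma=\int\max_kq_k\in[1,K].$$
Identical kernels give $\Gamma=1$ and disjoint kernels give $\Gamma=K$. We call the kernels *overlapping* if $\Gamma\le2$.

### 2.2 Evaluation Points and Rounds

An *$(r,E)$-method* knows the kernels, the previous particles and weights, and a number $v\ge V^\star$. In each of $r$ rounds it chooses at most $E$ points and receives the values of $\widetilde\pi$ there. The choice may be randomized and may depend on earlier rounds. The method then returns a probability vector $\widehat\lambda$. Computations that do not involve the likelihood are free.

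The OAPF optimization step is a one-round method. So is the variant that evaluates the target at all kernel centers and retains the best kernels, since discarded kernels simply receive weight zero.

Our lower bounds use finite state spaces, where prescribing kernels and targets is the same as prescribing a filtering step. Take $M=K$, $f(\cdot\mid x_{t-1}^{(k)})=q_k$, positive weights $w^{(k)}$, and a binary observation with $g(1\mid x)$ a fixed small multiple of $\widetilde\pi/\sum_kw^{(k)}q_k$. Replacing each state by an interval moves the model to the real line.

## 3 Limits of the Optimization Step

Below, $c$ and $C$ denote positive absolute constants, and
$$L=\ln(2rE/K).$$

### 3.1 Lower Bounds

The first bound holds for every budget.

**Theorem 1.** *Let $r,E,K\ge1$ and $0<v\le1/K$. There are $K$ overlapping kernels and a finite family of targets with $V^\star\le v$ such that every $(r,E)$-method, on some target of the family, has*
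$$V(\psi_{\widehat\lambda})\ge Kv/192$$
*with probability at least $1/2$.*

*Proof:* See Example 1 in Section 5. ∎

The second bound depends on how the budget is divided into rounds.

**Theorem 2.** *Let $E\ge K\ge CrL$ and $0<v\le1/K$, and put $B=\min\{K,\sqrt{E/K}\}$. There are $K$ kernels and a finite family of targets with $V^\star\le v$ such that every $(r,E)$-method, on some target of the family, has*
$$V(\psi_{\widehat\lambda})\ge\frac{c}{r^8L^3}\left(\frac{BK^2v}{E^2}\right)^{1-2^{-r}}$$
*with probability at least $1/2$. If $E\ge K^3$, then $B=K$ and the kernels are overlapping.*

*Proof:* See Example 2 and Section A.1. ∎

For $r=1$ and $E=K$ the bound is $c\sqrt v$. Informally, a kernel weight of size $\sqrt v$ costs only $v$ where the target is large, so evaluations there cannot decide whether it should be present. Where the target nearly vanishes, the wrong decision has a cost linear in the weight. A second round can inspect these places, but the same difficulty can recur inside them at a smaller scale.

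### 3.2 A Matching Method

The method maintains a convex set of plausible unnormalized weights. For a nonempty compact convex set $\Lambda\subset\mathbb R_{\ge0}^K$, define
$$\overline\psi=\max_{\lambda\in\Lambda}\psi_\lambda,\qquad\underline\psi=\min_{\lambda\in\Lambda}\psi_\lambda,\qquad d=\overline\psi-\underline\psi,\qquad\omega=\frac{d^2}{\overline\psi},\qquad m(\Lambda)=\int\omega .$$
The number $m(\Lambda)$ measures the remaining uncertainty.

Let $\mathcal L$ be the span of $\{\psi_\lambda:\lambda\in\Lambda\}$, with norm $\|\Delta\|^2=\int\Delta^2/\overline\psi$. Let $\varphi_1,\dots,\varphi_{K'}$ be an orthonormal basis, and put $s^2=\sum_i\varphi_i^2$. The evaluation points are drawn from the density
$$p=\frac12\left(\frac{s^2}{K'\,\overline\psi}+\frac{\omega}{m(\Lambda)}\right).\tag{3}$$
A *center* of $\Lambda$ is a maximizer over $\Lambda$ of the concave function
$$\frac1K\sum_k\ln\lambda_k+\frac1{m(\Lambda)}\int\omega\,\ln\frac{\psi_\lambda}{\overline\psi}.\tag{4}$$
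The sum omits coordinates that vanish on all of $\Lambda$, and the second term is omitted if $m(\Lambda)=0$.

> **Algorithm 1.** Set $\Lambda_0=\{\lambda\ge0:\sum_k\lambda_k\le2\}$ and $\beta_j=1/(40(r-j+1)^2)$. For $j=1,\dots,r$, stopping early if $m(\Lambda_{j-1})=0$:
>
> *(a) Design step.* Draw $z_1,\dots,z_E$ independently from the density (3) of $\Lambda_{j-1}$.
>
> *(b) Evaluation step.* Evaluate $\widetilde\pi$ at these points. In the first round only, set $\widehat Z=\frac1E\sum_e\widetilde\pi(z_e)/p(z_e)$. Write $\widehat\pi=\widetilde\pi/\widehat Z$.
>
> *(c) Restriction step.* Set
> $$\Lambda_j=\Big\{\lambda\in\Lambda_{j-1}:\ \frac1E\sum_{e=1}^E\frac{(\widehat\pi(z_e)-\psi_\lambda(z_e))^2}{\psi_\lambda(z_e)\,p(z_e)}\le\frac{2v}{\beta_j}\Big\}.$$
>
> Return a center of the last set, normalized to sum to one. If a step is undefined, return uniform weights.

The function in (c) is convex and lower semicontinuous, so each $\Lambda_j$ is compact and convex.

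**Theorem 3.** *Let $E\ge CK\ln(2rK)$ and $0<v\le1/K$. For all kernels and all targets with $V^\star\le v$, Algorithm 1 satisfies, with probability at least $3/4$,*
$$V(\psi_{\widehat\lambda})\le C\left[Kv+\Gamma^{2^{-r}}\left(\frac{K^3v}{E^2}\right)^{1-2^{-r}}\right].$$

*Proof:* See Section A.2. ∎

In one round, NNLS itself attains the exponent $1/2$ in $v$ after two standard modifications: weighted random points and a defensive component. Let $\bar q=\frac1K\sum_kq_k$. Define $s$ and $K'$ as above for the span of all kernels, with norm $\|\Delta\|^2=\int\Delta^2/\bar q$.

**Proposition 1.** *Suppose $V^\star\le v$ and $0<\delta:=\sqrt{Kv}\le1/18$. Draw $E\ge8K\ln(8K)$ independent points from $s^2/(K'\bar q)$, and let $\lambda\ge0$ minimize $\sum_e(\widetilde\pi(z_e)-\psi_\lambda(z_e))^2/s(z_e)^2$. With probability at least $3/4$, the mixture proportional to $\psi_\lambda+\delta(\sum_k\lambda_k)\bar q$ has $V\le C\sqrt{Kv}$.*

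*Proof:* See Section A.3. ∎

### 3.3 Number of Evaluation Points and Number of Rounds

We say that a method *guarantees* a value if its variance is at most that value with probability at least $3/4$, for every target with $V^\star\le v$.

**Corollary 1.** *Let $E\ge K^3$, $K\ge CrL$ and $0<v\le1/K$, and put $\Phi=Kv+(K^3v/E^2)^{1-2^{-r}}$. The best value that an $(r,E)$-method can guarantee for all overlapping kernels lies between $c\,r^{-8}L^{-3}\Phi$ and $C\Phi$.*

*Proof:* Combine Theorems 1–3. The hypotheses imply the condition on $E$ in Theorem 3. ∎

**Corollary 2.** *Let $v\to0$ with $K=\lceil\ln^2(1/v)\rceil$. Consider guaranteeing $C_1Kv$ for all kernels, where $C_1$ is a sufficiently large constant.*

*(a) For fixed $r$, the least sufficient $E$ is $v^{-1/(2^{r+1}-2)+o(1)}$.*

*(b) For $E=K^2$, the least sufficient $r$ is $(1+o(1))\log_2\ln(1/v)$.*

*Proof:* Since $\Gamma\le K$, Theorem 3 gives $CK[v+(K^2v/E^2)^{1-2^{-r}}]$. This is at most $3CKv$ for $E=\lceil Kv^{-1/(2^{r+1}-2)}\rceil$ in (a), and for $r=\lceil\log_2\log_2(1/v)\rceil$ in (b).

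Theorem 2 applies to all smaller budgets, after raising $E$ to $K$ if necessary. It forces $(v/E^2)^{1-2^{-r}}\le K^{O(1)}v$. This gives the lower bound in (a), and it gives $2^r\ge c\ln(1/v)/\ln K$ in (b). ∎

## 4 Related Work

The evaluation-point formulation is due to Branchini and Elvira (2021), who give no bound on the quality of the fitted mixture. Crucinio and Johansen (2023) prove limit theorems for marginal filters with prescribed proposals. Douc et al. (2009) and Cornebise et al. (2008) identify optimal first-stage weights for auxiliary filters. In static importance sampling, variance-minimizing mixture weights are learned iteratively by Douc et al. (2007), and from a pilot sample by Li et al. (2013) and He and Owen (2014). Convergence to the optimum for a fixed target does not conflict with Theorem 1, whose targets depend on the budget. We know of no earlier lower bound on the evaluations or rounds needed for this task.

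The closest finite-sample results come from active regression. One round of $O(K\log K)$ points gives a near-best least-squares fit (Cohen and Migliorati, 2017), and $O(K)$ points suffice (Chen and Price, 2019). One round of nearly linear size also suffices for the absolute loss (Chen and Dereziński, 2021; Parulekar et al., 2021). Theorem 2 shows that these results have no analogue for the weight variance, even if a factor polynomial in $K$ is conceded.

Several of our tools are borrowed. The first term of (3) is the sampling density of Cohen and Migliorati, and Proposition 1 combines it with the defensive mixtures of Hesterberg (1995). Lemma 4 is a total-sensitivity bound in the sense of Langberg and Schulman (2010); Jambulapati et al. (2024) treat similar losses. The leave-one-out step in Lemma 5 follows an idea used for leverage scores by Cohen et al. (2015). Lemma 6 uses the optimality condition for log-optimal portfolios (Bell and Cover, 1980). Revealing one layer of an instance per round is a standard device (Nemirovski, 1994), and exponents involving $2^{-r}$ also arise in batched bandits (Perchet et al., 2016; Gao et al., 2019).

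## 5 Examples

**1. A hidden peak.** This example proves Theorem 1. Let $N=\max\{256,8rE\}$, $\mu=v/3$ and $\gamma=\mu/\sqrt N$. The states are a point $*$ and the pairs in $[K]\times[N]$, with counting measure. Kernel $q_k$ spreads mass $\mu$ uniformly over $\{k\}\times[N]$ and puts the rest at $*$. Thus $\Gamma\le1+K\mu\le2$.

For a uniformly random pair $(\iota,\sigma)$, let $\widetilde\pi(*)=1$, $\widetilde\pi(\iota,\sigma)=\gamma$, and $\widetilde\pi=0$ elsewhere. Then $1\le Z\le2$, and (2) gives
$$V(q_\iota)\le\frac{\mu^2}{1-\mu}+\mu+\frac{\gamma^2N}{\mu}\le v .$$

Run the method on the function without the peak. This run is independent of $(\iota,\sigma)$. It evaluates $(\iota,\sigma)$ with probability at most $1/8$, and it returns $\widehat\lambda_\iota>4/K$ with probability at most $1/4$. If neither happens, the true run is identical, and
$$\psi_{\widehat\lambda}(\iota,\sigma)\le\frac{4\mu}{KN}\le\frac\gamma4,\qquad\pi(\iota,\sigma)\ge\frac\gamma2 .$$
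Hence $V(\psi_{\widehat\lambda})\ge(\gamma/4)^2KN/(4\mu)=Kv/192$. Averaging gives a fixed pair for which this has probability at least $5/8$.

**2. Nested gaps.** This example underlies Theorem 2. It needs no peaks: the bootstrap weights are at most eight times their mean. Fix positive integers $a,b,\ell,n$ with
$$b\ge6400,\qquad2b\mid n,\qquad2\ell b^2\le n\le e^{\ell/8},\qquad abn\ge400\,rE .\tag{5}$$
Define amplitudes $\alpha_1,\dots,\alpha_{r+1}$ by
$$\rho=\frac{bv}{32r^2n^2},\qquad\varepsilon_0=\frac1{2r},\qquad\varepsilon_j=\sqrt{\rho\,\varepsilon_{j-1}},\qquad\alpha_{j+1}=n^j\varepsilon_j .$$
We assume $\varepsilon_r\ge bv$. Then $\varepsilon_r\ge2n^2\rho>\rho$, so the sequence $\varepsilon_j$ decreases, and
$$\frac{\alpha_{j+1}}{\alpha_j}=\frac{n\rho}{\varepsilon_j}\le\frac1{2n}\qquad(1\le j\le r).\tag{6}$$

*Code.* Choose words $\mathsf c(1),\dots,\mathsf c(n)\in\{0,1\}^\ell$ at pairwise Hamming distance at least $\ell/4$, with $\mathsf c(2i)$ the complement of $\mathsf c(2i-1)$. They can be chosen greedily in pairs. Indeed, by Hoeffding's inequality a random word is within $\ell/4$ of a given word with probability at most $e^{-\ell/8}\le1/n$.

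*States.* Put $b_1=1$ and $b_j=b$ for $j\ge2$. Level $j\le r$ has *positions* $U_j=[b_j]\times[n/b_j]$ and *labels* $\mathcal K_j=[b_j]\times[\ell]\times\{0,1\}$. Level $r+1$ has labels $\mathcal K_{r+1}=[b]$. The first entry of a position or label is its *row*. For $1\le j\le r+1$, *sheet* $j$ is the set
$$U_1\times\dots\times U_{j-1}\times\mathcal K_j,$$
with the uniform measure of total mass $1/(a(r+1))$. A *copy* is the disjoint union of the $r+1$ sheets. The state space consists of $a$ copies and a point $*$ of measure one.

*Kernels.* Each copy has one kernel per label, built from a function $h_\kappa$ that vanishes outside that copy. For $\kappa=(i,l,\beta)\in\mathcal K_j$ with $j\le r$, let $h_\kappa=1/\ell$ at

- the points of sheet $j$ with label $\kappa$, and
- the points of later sheets whose $j$th position is $(i,\sigma)$ for some $\sigma$ with $\mathsf c_l(\sigma)=\beta$,

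and let $h_\kappa=0$ elsewhere. For $\kappa\in\mathcal K_{r+1}$, let $h_\kappa$ be the indicator of label $\kappa$ on sheet $r+1$. With $n_j=(2b_j-1)\ell$, define, away from $*$,
$$q_\kappa=2ra\,n_j\alpha_jh_\kappa\quad(\kappa\in\mathcal K_j,\ j\le r),\qquad q_\kappa=2a\,\alpha_{r+1}h_\kappa\quad(\kappa\in\mathcal K_{r+1}).$$
The remaining mass of each kernel is placed at $*$.

*Targets.* Each copy has a *secret*, consisting of positions $\xi_j=(\iota_j,\sigma_j)\in U_j$ for $j\le r$ and a label $\iota_{r+1}\in[b]$. All these choices are independent and uniform.

At level $j\le r$, the $\ell$ labels $(\iota_j,l,\mathsf c_l(\sigma_j))$ are *off* and the other $n_j$ labels are *on*. At level $r+1$, only $\iota_{r+1}$ is on. Let $F_j$ be the sum of $h_\kappa$ over the labels of level $j$ that are on. Let $\bar F_j$ be the sum over all labels of level $j$ if $j\le r$, and put $\bar F_{r+1}=0$.

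Let $D_j$ be the set of points of sheets $j+1,\dots,r+1$ that begin with $\xi_1,\dots,\xi_j$. Thus $D_0$ is the whole copy. On each copy, set
$$\psi^\circ=\sum_{j=1}^{r+1}\alpha_jF_j,\qquad\widetilde\pi=\sum_{j=1}^{r+1}\alpha_jG_j,\qquad G_j=\begin{cases}F_j&\text{on }D_{j-1},\\ \bar F_j&\text{elsewhere.}\end{cases}$$
The function $\psi^\circ$ is the mixture that, in each copy, divides weight $1/(2ra)$ equally among the on labels of each level $j\le r$ and gives weight $1/(2a)$ to $\iota_{r+1}$. This also defines $\psi^\circ(*)$, and we put $\widetilde\pi(*)=\psi^\circ(*)$.

The target therefore shows which labels of level $j$ are off only inside the gap $D_{j-1}$ left by the earlier levels.

## 6 Conclusions

In the worst case, and under the size condition of Theorem 2, no choice of evaluation points or loss function takes a one-round OAPF step past the exponent $1/2$ in $v$. Further rounds do: each one halves the distance of the exponent from one, until the unavoidable level $Kv$ is reached.

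Some questions remain open. Our bounds differ by a power of $K$ when $E<K^3$ or when $\Gamma$ is large. Theorem 2 does not cover budgets exponential in $K/r$. Algorithm 1 needs $v$ and integrals of known functions, and we have not studied its running time or its numerical behavior.

## A Supplementary Material

### A.1 Proof of the Lower Bound

Theorem 2 follows from three lemmas about Example 2. They show that a good mixture exists, that the last part of the secret stays hidden, and that missing it is costly.

**Lemma 1.** *The $q_\kappa$ are probability densities, $\Gamma\le a+1$, and $\widetilde\pi(*)$ does not depend on the secrets. Every target has $1/2\le Z\le3/2$ and $V^\star\le v$. There are positive weights $w^{(\kappa)}$, summing to one and independent of the secrets, with $\pi\le8\sum_\kappa w^{(\kappa)}q_\kappa$.*

*Proof:* The code consists of complementary pairs and $n/b_j$ is even. So all $h_\kappa$ of level $j\le r$ have the same integral, which is at most $1/(2ab_j\ell)$. The mass of $q_\kappa$ away from $*$ is therefore at most $2r\alpha_j\le1$. At level $r+1$ it is $2\alpha_{r+1}/(b(r+1))\le1/2$. These masses depend only on the level, so $\psi^\circ(*)$ does not depend on the secrets. By (6), every kernel is at most $a$ on the copies, whose total measure is one. Hence $\Gamma\le a+1$.

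Next, $\widetilde\pi-\psi^\circ=\sum_{j=1}^r\delta_j$, where on each copy $\delta_j=\alpha_{j+1}(\bar F_{j+1}-F_{j+1})\mathbf 1_{D_j^c}$. We have $|\delta_j|\le\alpha_{j+1}$. A point with $\delta_j\ne0$ lies on a sheet after $j$ and has its $(j+1)$th coordinate in row $\iota_{j+1}$. It also lies in $D_{k-1}\setminus D_k$ for some $k\le j$.

At such a point the $k$th position differs from $\xi_k$. Then $F_k$ equals either one or the relative distance between two distinct code words, so $\psi^\circ\ge\alpha_k/4$. For each $k$, these points have total measure at most $n^{-(k-1)}/b$ over all copies. By (6),
$$\int\frac{\delta_j^2}{\psi^\circ}\le\frac{4\alpha_{j+1}^2}{b}\sum_{k=1}^j\frac1{n^{k-1}\alpha_k}\le\frac{8\alpha_{j+1}^2}{b\,n^{j-1}\alpha_j}=\frac{8n^2\rho}{b}=\frac v{4r^2}.$$
The triangle inequality gives $\int(\widetilde\pi-\psi^\circ)^2/\psi^\circ\le v/4$. Cauchy–Schwarz gives $|Z-1|\le1/2$, and (2) gives $V(\psi^\circ)\le v$.

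Finally, let $w$ spread the weight of each level of each copy equally over all its labels. The resulting mixture is at least $\frac12\sum_{j\le r}\alpha_j\bar F_j$ on each copy and at least $1/4$ at $*$. Since $\bar F_1=1$ on sheet $r+1$ and $\alpha_{r+1}\le\alpha_1$, we have $\widetilde\pi\le2\sum_{j\le r}\alpha_j\bar F_j$ on each copy. Thus $\widetilde\pi\le4\sum_\kappa w^{(\kappa)}q_\kappa$ everywhere. ∎

Say that a copy is *missed* if the method gives weight at most $400/(ab)$ to its kernel $\iota_{r+1}$.

**Lemma 2.** *Every $(r,E)$-method misses at least half of the copies with probability at least $3/5$, over the secrets and its own randomness.*

*Proof:* Fix a copy. Condition on the randomness of the method and on the secrets of all other copies. Let $W_j$ be the set of points of $D_{j-1}$ whose $j$th coordinate is in row $\iota_j$. These sets decrease with $j$, and $G_j=\bar F_j$ outside $W_j$.

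Consider a *simulated run* in which the evaluations of round $j$ in this copy are answered with $G_k$ replaced by $\bar F_k$ for all $k>j$. These answers depend only on $\xi_1,\dots,\xi_j$, and they are correct outside $W_{j+1}$. Call a point of round $j$ a *hit* if it lies in $W_{j+1}$. The true and simulated runs choose the same points up to and including the round of the first hit. If there is no hit, they return the same weights.

In the simulated run, the points of round $j$ are independent of $(\xi_j,\iota_{j+1})$. Given $\xi_1,\dots,\xi_{j-1}$, each of them is a hit with probability at most $1/(nb)$. Put $T=20rE/a$. By (5), a hit occurs among the first $\lfloor T\rfloor$ points placed in the copy with probability at most $T/(nb)\le1/20$.

Let $S$ be the total returned weight on level $r+1$ of the copy. The output of the simulated run is independent of $\iota_{r+1}$. It therefore gives that label more than $20S/b$ with probability at most $1/20$.

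In the true run, a copy that is not missed satisfies at least one of the following:

1. It receives more than $T$ points.
2. It has $S>20/a$.
3. It has a hit among its first $\lfloor T\rfloor$ points.
4. It has no hit, and $\iota_{r+1}$ receives more than $20S/b$.

Each of the first two conditions holds for at most $a/20$ copies. Each of the last two has probability at most $1/20$ for every copy. The expected fraction of copies not missed is thus at most $1/5$, and Markov's inequality completes the proof. ∎

**Lemma 3.** *A missed copy contributes at least $\varepsilon_r/(9600\,a(r+1))$ to $V(\psi_{\widehat\lambda})$.*

*Proof:* Write $\alpha=\alpha_{r+1}$. The point $x^\circ=(\xi_1,\dots,\xi_r,\iota_{r+1})$ has measure $\mu=n^{-r}/(ab(r+1))$, and $\pi(x^\circ)=\alpha/Z\ge2\alpha/3$. The only kernels that are positive at $x^\circ$ are $\iota_{r+1}$ and the off kernels of levels $j\le r$. Let $y$ be the contribution of these off kernels to $\psi_{\widehat\lambda}(x^\circ)$. Since the copy is missed,
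$$\psi_{\widehat\lambda}(x^\circ)\le y+800\alpha/b .$$

Suppose that $y\le800\alpha/b$. Then $\psi_{\widehat\lambda}(x^\circ)\le1600\alpha/b\le\alpha/4$. The point $x^\circ$ contributes at least
$$\mu\,\frac{(5\alpha/12)^2}{1600\alpha/b}\ge\frac{\mu b\alpha}{9600}.$$

Suppose instead that $y>800\alpha/b$. An off kernel $\kappa$ of level $j$ takes the same value at $x^\circ$ as at the point $(\xi_1,\dots,\xi_{j-1},\kappa)$ of sheet $j$. The target vanishes at that point, so the integrand of $V$ there equals $\psi_{\widehat\lambda}$. These points are distinct, and each has measure at least $\mu n/(2\ell)\ge\mu b^2$. Together they contribute at least $\mu b^2y\ge800\mu b\alpha$.

In both cases the claim follows from $\mu b\alpha=\varepsilon_r/(a(r+1))$. ∎

*Proof of Theorem 2:* Put $\ell=\lceil C_2L\rceil$, with $C_2$ chosen below, and $K_0=\lfloor K/(3r\ell)\rfloor$. The hypothesis $K\ge CrL$ ensures $K_0\ge6400$. Set
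$$b=\min\big\{K_0,\lceil6400\sqrt{E/K}\rceil\big\},\qquad a=\lfloor K_0/b\rfloor .$$
Then $ab\ge K/(12r\ell)$ and $b\ge B/(6r\ell)$. Let $n$ be the least multiple of $2b$ that is at least $\max\{2\ell b^2,\,400rE/(ab)\}$. We have $n\le C_0r^2\ell E/K$, where $C_0$ is an absolute constant that does not depend on $C_2$. Since
$$e^{\ell/8}\ge\frac{\ell}{16}\Big(\frac{2rE}K\Big)^{C_2/16},$$
a large enough $C_2$ gives $n\le e^{\ell/8}$. So (5) holds.

The example has at most $3r\ell ab\le K$ kernels, and we repeat one of them to reach exactly $K$. If $E\ge K^3$, then $b=K_0$ and $a=1$, so $\Gamma\le2$. Moreover,
$$\rho\ge\frac{c}{r^7L^3}\,\frac{BK^2v}{E^2},\qquad\varepsilon_r=(2r)^{-2^{-r}}\rho^{1-2^{-r}}\ge\tfrac12\rho^{1-2^{-r}}.$$
It therefore suffices to force $V\ge c\,\varepsilon_r/r$.

If $\varepsilon_r<bv$, Theorem 1 does this, because $b\le K$. Otherwise Example 2 applies. Lemmas 1–3 give $V\ge\varepsilon_r/(19200(r+1))$ with probability at least $3/5$ over the secrets and the method. The same bound then holds for some fixed choice of secrets. ∎

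### A.2 Proof of the Upper Bound

After discarding a null set, we may assume that a linear combination of kernels that vanishes almost everywhere vanishes everywhere.

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If independent positive semidefinite $K'\times K'$ matrices have norms at most $R$ and expected sum $I$, then their sum has an eigenvalue below $1/2$ with probability at most $K'e^{-1/(8R)}$. The density (3) satisfies $s^2/(\overline\psi p)\le2K$. Hence, with probability at least $1-Ke^{-E/(16K)}$,
$$\|\Delta\|^2\le\frac2E\sum_{e=1}^E\frac{\Delta(z_e)^2}{\overline\psi(z_e)\,p(z_e)}\qquad\text{for all }\Delta\in\mathcal L.\tag{7}$$

For a function $u\ge0$, write $H_u(\Delta)=\Delta^2/(u+|\Delta|)$. At each point this is continuous and increasing in $|\Delta|$.

**Lemma 4.** *Let $\nu$ be a finite measure on a finite set. Let $\mathcal D$ be a bounded set of functions spanning a space of dimension at most $K$, and put $\tau=\sup_{\Delta\in\mathcal D}|\Delta|$. If $\int H_u(\Delta)\,d\nu\le\theta$ for all $\Delta\in\mathcal D$, then $\int H_u(\tau)\,d\nu\le K\theta$.*

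*Proof:* Restrict to the points of positive mass where $\tau>0$. Let $(\phi_i)$ be an orthonormal basis of the span of $\mathcal D$ in $L^2(\nu/(u+\tau))$. Every $\Delta\in\mathcal D$ has squared norm at most $\theta$, because $|\Delta|\le\tau$. By Cauchy–Schwarz, $\tau^2\le\theta\sum_i\phi_i^2$. Integrate this against $\nu/(u+\tau)$. ∎

The next lemma passes from the evaluation points to the whole space. It is the source of the factor $K/E$.

**Lemma 5.** *Let $m=m(\Lambda)>0$, $E\ge K$, $\theta>0$ and $u\ge\underline\psi/2$. Draw $z_1,\dots,z_E$ independently from (3), and define*
$$\tau(x)=\max\Big\{|\Delta(x)|:\ \Delta\in\mathcal L,\ \|\Delta\|^2\le\theta,\ \sum_{e=1}^E\frac{H_u(\Delta)(z_e)}{E\,p(z_e)}\le\theta\Big\}.$$
*Then*
$$\mathbb E\int H_u(\tau)\le10K\theta+\frac{4K}E\sqrt{K\theta m}.$$

*Proof:* Add an independent point $z_0\sim p$. For $0\le e\le E$, define $\tau_e$ like $\tau$ from the $E$ points other than $z_e$, and put
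$$X_e=\frac{H_u(\tau_e)(z_e)}{E\,p(z_e)}.$$
The density $p$ is positive wherever $\overline\psi$ is, and $\tau$ vanishes elsewhere. By exchangeability,
$$\mathbb E\int H_u(\tau)=E\cdot\mathbb EX_0\le\mathbb E\sum_{e=0}^EX_e .$$

We first bound each term. We have $\tau_e\le t:=\sqrt\theta\,s$, so
$$H_u(\tau_e)\le\frac{2t^2}{\underline\psi+t}\le\frac{2(t^2+td)}{\overline\psi}.$$
The last step uses $(t+d)(\underline\psi+t)\ge t\overline\psi$. From (3) we have $s^2/\overline\psi\le2Kp$, and the arithmetic–geometric mean inequality gives $sd/\overline\psi\le\sqrt{Km}\,p$. Therefore
$$X_e\le A:=\frac{4K\theta+2\sqrt{K\theta m}}{E}.$$

We next bound the truncated sum. Give the index $e\in\{0,\dots,E\}$ mass $\nu(e)=1/(Ep(z_e))$. Let $\mathcal D$ consist of the vectors $(\Delta(z_e))_e$ with $\Delta\in\mathcal L$, $\|\Delta\|^2\le\theta$ and $\int H_u(\Delta)\,d\nu\le2\theta$.

For each $e$, take a function attaining $\tau_e(z_e)$, and scale it down until its $e$th term in this integral equals $\min\{X_e,\theta\}$. The other terms sum to at most $\theta$, so the scaled function belongs to $\mathcal D$. Lemma 4 now gives
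$$\sum_{e=0}^E\min\{X_e,\theta\}\le2K\theta .$$
Since $X_e\le(1+A/\theta)\min\{X_e,\theta\}$, we obtain $\sum_eX_e\le2K(\theta+A)$. The claim follows because $K\le E$. ∎

**Lemma 6.** *Every nonempty compact convex $\Lambda\subset\mathbb R^K_{\ge0}$ has a center. If $\lambda'$ is a center, then every $\lambda\in\Lambda$ satisfies*
$$\psi_\lambda\le2K\psi_{\lambda'},\qquad\int\frac{(\psi_\lambda-\psi_{\lambda'})^2}{\psi_{\lambda'}}\le12\,m(\Lambda).$$

*Proof:* Write $m=m(\Lambda)$. The function (4) is upper semicontinuous by Fatou's lemma. Choose for each coordinate a point of $\Lambda$ that maximizes it. The average of these $K$ points has mixture at least $\overline\psi/K$, so (4) is finite there. Hence a maximizer exists and has a finite value.

If $m=0$, all mixtures from $\Lambda$ coincide and the claim is trivial. Otherwise, the one-sided derivative of (4) at $\lambda'$ towards $\lambda$ is nonpositive. By monotone convergence this gives
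$$\frac1K\sum_k\frac{\lambda_k}{\lambda'_k}+\frac1m\int\omega\,\frac{\psi_\lambda}{\psi_{\lambda'}}\le2 .$$
So $\lambda\le2K\lambda'$ and $\int\omega\,\psi_\lambda/\psi_{\lambda'}\le2m$.

Where $\psi_{\lambda'}\ge\overline\psi/2$, we have $(\psi_\lambda-\psi_{\lambda'})^2/\psi_{\lambda'}\le2\omega$. Elsewhere $d\ge\overline\psi/2$, so $\overline\psi\le4\omega$ and
$$\frac{(\psi_\lambda-\psi_{\lambda'})^2}{\psi_{\lambda'}}\le\psi_{\lambda'}+\frac{\psi_\lambda^2}{\psi_{\lambda'}}\le4\omega\Big(1+\frac{\psi_\lambda}{\psi_{\lambda'}}\Big).$$
The last expression thus bounds the integrand everywhere, and its integral is at most $12m$. ∎

*Proof of Theorem 3:* Fix a mixture $\psi^\circ=\psi_{\lambda^\circ}$ with $V(\psi^\circ)\le v$. Write $m_j=m(\Lambda_j)$ and $\eta=K/E$.

*Normalization.* For $\Lambda_0$ we have $\underline\psi=0$, $\omega=2\max_kq_k$ and $m_0=2\Gamma$. So $p\ge\psi^\circ/(2K)$ in the first round, and $\int\pi^2/p\le2K(1+v)\le4K$. By Chebyshev's inequality, $\zeta:=Z/\widehat Z$ lies in $[2/3,2]$ except with probability $16K/E\le1/20$. In that case $\widehat\pi=\zeta\pi$, and $\lambda^*:=\zeta\lambda^\circ$ belongs to $\Lambda_0$. Put $\psi^*=\zeta\psi^\circ$.

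*Good events.* Let $\theta_j=16v/\beta_j$. In round $j$, consider the following events, none of which involves $\zeta$:

1. Inequality (7) holds.
2. We have $\frac1E\sum_e\big[(\pi-\psi^\circ)^2/(\psi^\circ p)\big](z_e)\le v/\beta_j$.
3. The integral in Lemma 5, with $u=\psi^\circ$ and $\theta=\theta_j$, is at most $1/\beta_j$ times the bound stated there.

The condition $\psi^\circ\ge\underline\psi/2$ of Lemma 5 is trivial in the first round. In later rounds it holds whenever $\zeta\le2$ and $\lambda^*\in\Lambda_{j-1}$. Given such a past, the first event fails with probability at most $1/(20r)$. By Markov's inequality, each of the others fails with probability at most $\beta_j$.

When $\zeta\le2$, the second event implies that $\lambda^*$ satisfies the constraint in step (c), so $\lambda^*\in\Lambda_j$. Consequently the normalization event and all the good events hold together with probability at least
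$$1-\tfrac1{20}-\tfrac1{20}-2\sum_j\beta_j\ge\tfrac34 .$$
We assume this from now on.

*One round.* Let $\lambda\in\Lambda_j$ and $\Delta=\psi_\lambda-\psi^*$. At the evaluation points, Cauchy–Schwarz gives
$$\frac{\Delta^2}{\psi_\lambda+\psi^*}\le\frac{(\widehat\pi-\psi_\lambda)^2}{\psi_\lambda}+\frac{(\widehat\pi-\psi^*)^2}{\psi^*}.$$
The average of the left side divided by $p$ is therefore at most $4v/\beta_j$.

Let $\overline\psi$ be the upper envelope for $\Lambda_{j-1}$. Since $\psi_\lambda+\psi^*\le2\overline\psi$, inequality (7) gives $\|\Delta\|^2\le\theta_j$. Since $\psi_\lambda+\psi^*\le4(\psi^\circ+|\Delta|)$, the function $\Delta$ also satisfies the empirical constraint in Lemma 5. Hence
$$\tau':=\max_{\lambda\in\Lambda_j}|\psi_\lambda-\psi^*|\le\tau .$$

For the envelopes of $\Lambda_j$, we have $d\le2\tau'$ and $\psi^\circ+\tau'\le\frac52\overline\psi$. So $\omega\le10H_{\psi^\circ}(\tau')$. The third event now yields
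$$m_j\le A_j\big(Kv+\eta\sqrt{Kv\,m_{j-1}}\big),\qquad A_j=1600/\beta_j^2 .\tag{8}$$
If the algorithm stops early, we keep $\Lambda_j$ fixed afterwards, and (8) holds trivially.

*Iteration.* Put $\phi_j=(2\Gamma)^{2^{-j}}(\eta^2Kv)^{1-2^{-j}}$. Then $\phi_0=m_0$ and $\phi_j=\eta\sqrt{Kv\,\phi_{j-1}}$. By induction from (8),
$$m_j\le R_j\max\{Kv,\phi_j\},\qquad R_0=1,\quad R_j=2A_j\sqrt{R_{j-1}}.$$
Since $A_j=O((r-j+1)^4)$, the sum $\ln R_r=\sum_j2^{-(r-j)}\ln(2A_j)$ is bounded by an absolute constant.

*Output.* Let $\psi'$ be the unnormalized mixture of the chosen center of $\Lambda_r$. By Lemma 6,
$$\int\frac{(\widehat\pi-\psi')^2}{\psi'}\le4K\int\frac{(\widehat\pi-\psi^*)^2}{\psi^*}+24m_r\le8Kv+24m_r .$$
The mass of $\psi'$ is positive and at most $2$, and $\zeta\ge2/3$. Inequality (2) gives $V(\psi_{\widehat\lambda})\le C(Kv+\phi_r)$, as claimed. ∎

### A.3 Proof of Proposition 1

The output does not change when $\widetilde\pi$ is rescaled, so take $Z=1$. Let $\psi^\circ$ be a mixture with $V(\psi^\circ)\le v$. Since $\psi^\circ\le K\bar q$, we have $\|\pi-\psi^\circ\|\le\delta$.

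The NNLS problem minimizes the distance to $\pi$ in the empirical seminorm
$$\|\Delta\|_E^2=\frac{K'}E\sum_e\frac{\Delta(z_e)^2}{s(z_e)^2}.$$
By Markov's inequality, $\|\pi-\psi^\circ\|_E^2\le8\delta^2$ with probability at least $7/8$. By the matrix Chernoff inequality with $R=K/E$, we have $\|\Delta\|^2\le2\|\Delta\|_E^2$ on the span of the kernels with probability at least $7/8$.

When both events hold, $\|\psi_\lambda-\psi^\circ\|_E\le2\|\pi-\psi^\circ\|_E$ gives $\|\psi_\lambda-\psi^\circ\|\le8\delta$. Thus $\|\pi-\psi_\lambda\|\le9\delta$. By Cauchy–Schwarz, $S=\sum_k\lambda_k$ satisfies $|S-1|\le9\delta\le1/2$.

The function $\psi=\psi_\lambda+\delta S\bar q$ has mass at most $2$, is at least $\delta\bar q/2$, and satisfies $\|\pi-\psi\|\le11\delta$. So $\int(\pi-\psi)^2/\psi\le242\delta$, and (2) gives $V\le484\delta$. ∎
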